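# A TAP Criterion for Robust Entropy Contraction in the High-Temperature SK Model under Arbitrary External Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

An external field chosen after the disorder can make Glauber dynamics for the Sherrington–Kirkpatrick model exponentially slow inside the high-temperature phase. For every fixed $\beta<1$, we characterize the fields near which entropy instead tensorizes with a dimension-free constant. With probability $1-e^{-\Omega(n)}$, simultaneously for all fields, the following properties are equivalent up to a change of constants.

1. After boundedly many sites are removed, the TAP free energy is strongly concave at every approximate solution of the TAP equations.
2. Approximate tensorization of entropy holds, with a bounded constant and an exponentially small additive error, at all nearby fields.

Either property gives worst-start mixing in $O(n\log n)$ steps and a spectral gap $\Omega(1/n)$. As an application, a field with $o(n)$ mutual information with the disorder gives $O(n\log n)$ mixing with probability tending to one. The main new step shows that TAP stability survives a typical pinning of any set containing a small exceptional set, however the field depends on the disorder.

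## 1 Model and main theorems

Fix $0<\beta<1$. Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, put $J=\beta W$, and define

$$\mu_h(x)\propto\exp\{\tfrac12x^\top Jx+h\cdot x\},\qquad x\in\{\pm1\}^n .$$

Let $P_h$ be the random-scan heat-bath chain and $t_{\rm mix}(h)$ its worst-start mixing time.

For vectors, $|u|$ is the Euclidean norm, and

$$\|u\|=|u|/\sqrt n,\qquad \langle u\rangle=n^{-1}\textstyle\sum_iu_i,\qquad \langle u,v\rangle=u\cdot v/n.$$

Products and functions of vectors are coordinatewise, and a vector multiplying a matrix is read as a diagonal matrix. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-cn}$ for all large $n$. We always work on the event $\|J\|\le3$.

**The entropy inequality.** Put

$$\mathcal A_h(\nu)=\sum_i\mathbb E_\nu\,{\rm KL}\big(\nu(x_i\mid x_{-i})\,\|\,\mu_h(x_i\mid x_{-i})\big).$$

We say that $h$ satisfies ${\rm AT}(K)$ if

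$${\rm KL}(\nu\|\mu_h)\le K\mathcal A_h(\nu)+e^{-n/K}\qquad\text{for every law }\nu. \tag{1}$$

One step of $P_h$ lowers relative entropy by at least $\mathcal A_h(\nu)/n$. Thus (1) gives entropy contraction at the optimal rate, down to an exponentially small level.

Fields are compared by ${\rm dist}(h,h')=\|\tanh h-\tanh h'\|$. Since $|\tanh(a+w)-\tanh(a'+w)|\le e^{2|w|}|\tanh a-\tanh a'|$, translations by vectors with $\|w\|\le C$ are uniformly equicontinuous for this distance.

**The TAP condition.** Put $b(m)=1-\|m\|^2$. Call $m\in[-1,1]^n$ an *$\varepsilon$-solution* for $h$ if

$$\|m-\tanh(h+Jm-\beta^2b(m)m)\|\le\varepsilon .$$

The negative Hessian of the TAP free energy is

$$\Gamma(m)={\rm diag}\Big(\frac1{1-m_i^2}+\beta^2b(m)\Big)-J-\frac{2\beta^2}{n}mm^\top . \tag{2}$$

A matrix inequality holds "on $T$" if it holds for vectors supported in $T$. Call $h$ *$\gamma$-regular* if there is a set $S_0$ of at most $1/\gamma$ sites such that $\Gamma(m)\succeq\gamma$ on $S_0^c$ for every $\gamma$-solution $m\in(-1,1)^n$.

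**Theorem 1.1 (Field-by-field criterion).** *Fix $0<\beta<1$.*

*(a) For every $\gamma>0$ there is $K<\infty$ such that, w.o.p., the following holds for every $\gamma$-regular $h\in\mathbb R^n$. Each $h'$ with ${\rm dist}(h,h')\le1/K$ satisfies ${\rm AT}(K)$, and*

$$t_{\rm mix}(h')\le Kn\log n,\qquad {\rm gap}(P_{h'})\ge\frac1{Kn}.$$

*(b) For every $K<\infty$ there is $\gamma>0$ such that, w.o.p., the following holds for every $h\in\mathbb R^n$. If each $h'$ with ${\rm dist}(h,h')\le1/K$ satisfies ${\rm AT}(K)$, then $h$ is $\gamma$-regular.*

**Theorem 1.2 (Slowing the chain requires linear information).** *Fix $0<\beta<1$. There are $\gamma,c,K>0$ such that, for large $n$, each deterministic field is $\gamma$-regular with probability at least $1-e^{-cn}$. Moreover, any random field $h$ with mutual information $I(h;W)$ satisfies*

$$\mathbb P\big(t_{\rm mix}(h)>Kn\log n\big)\le\frac{I(h;W)+1}{cn}.$$

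**Overview.** We pin the spins one small block at a time. A block costs a constant factor in (1) if the current conditional measure is concentrated around a stable TAP solution. The difficulty is to show that stability persists. The usual planted description of the disorder is unavailable, because $h$ may be any function of $W$.

The relevant features of $h$ can nevertheless be recorded in $O(n)$ bits, at any fixed precision. Given these bits, $J$ lies within bounded Frobenius distance of an independent GOE matrix. A perturbation of that size is negligible on any random vector with no preferred direction. We therefore split a hypothetical unstable direction into its mean and its fluctuation. The fluctuation sees a planted GOE matrix and is stable because $\beta<1$. The mean is controlled by the Hessian before pinning.

**Remark 1.3 (Earlier work and credit).** The paper [1] constructs an exponentially slow disorder-dependent field at $\beta=19/20$, and leaves open the case of fields fixed in advance. Theorem 1.2 includes that case. Wang [3] proved optimal mixing for all fields when $\beta<1/2$; see [4] for a spectral gap slightly beyond $1/2$. At zero field and every $\beta<1$, OpenAI [2] proved a spectral gap and cutoff, and Du, Huang, Mohanty and Rajaraman [5] analyzed simulated annealing. Large fields are treated in [6, 7]. Failure of global TAP concavity near $\beta=1$ is shown in [8].

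The closest work in method is [2]. Lemma 2.1 and Section 3 adapt its uniform word estimates, its Onsager recursion started from a spin sample, and its comparison with an exact root. We reprove these with variable spin amplitudes and arbitrary test laws. Lemma 4.2 is an entropy form of the annealed TAP count [13], which also underlies the stability argument of [2]. Gaussian comparison for conditioned TAP Hessians is due to Celentano [9]. The use of nearly orthogonal samples to obtain uniformity goes back to Subag and to [10]. Section 6 uses localization schemes [11] and weak functional inequalities as in [12].

The proof has four parts:

- (i) matrix estimates and a response bound at a stable solution (Sections 2–3);
- (ii) persistence of stability under pinning (Sections 4–5);
- (iii) removal of blocks, which proves sufficiency (Section 6);
- (iv) the converse and the application (Sections 7–8).

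We use three standard entropy bounds. A law with relative entropy $\kappa$ from a standard Gaussian can be coupled to it with mean squared distance at most $2\kappa$. For a product reference law on the cube, the mean Hamming distance can be made at most $\sqrt{n\kappa/2}$ [15]. Finally,

$$P(E)\le\frac{{\rm KL}(P\|Q)+\log2}{\log(1/Q(E))}. \tag{3}$$

## 2 Uniform matrix estimates

We compare $J$ with a semicircular element $\mathsf J$ of variance $\beta^2$ that is free from the diagonal matrices. In its Fock representation [14], with vacuum $\Omega$,

$$\mathsf J=\ell+\ell^*,\qquad \ell^*D\ell=\beta^2\langle D\rangle,\qquad \ell^*D\Omega=0\qquad(D\text{ diagonal}).$$

For an expression $A$ in $J$ and diagonal matrices, let $A^\circ=\Omega^*A(\mathsf J)\Omega$. This is a diagonal matrix. The functional $\langle A^\circ\rangle$ is tracial. By Voiculescu's theorem, it is the limit of the normalized GOE trace when each diagonal entry is repeated a growing number of times.

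If $F\ge0$ is diagonal, $\beta|F|_\infty<1$, and $B=\mathsf J-\beta^2\langle F\rangle$, these relations give

$$\begin{gathered}I-F^{1/2}BF^{1/2}=(I-F^{1/2}\ell F^{1/2})^*(I-F^{1/2}\ell F^{1/2})\succeq(1-\beta|F|_\infty)^2,\\ (I-BF)\ell=(\ell-\beta^2\langle F\rangle)(I-F\ell),\qquad (I-BF)^{-1}\Omega=(I-\ell F)^{-1}\Omega .\end{gathered} \tag{4}$$

For bounded symmetric $B$ and bounded diagonal $F\ge0$, the inequality $F^{-1}-B\succeq c$ on the support of $F$ implies $I-F^{1/2}BF^{1/2}\succeq c'$. In that case the following inverse is bounded:

$$(I-BF)^{-1}=I+BF^{1/2}(I-F^{1/2}BF^{1/2})^{-1}F^{1/2}. \tag{5}$$

Fix $M$ and finitely many smooth compactly supported functions $\chi$. A *word* is a product of at most $M$ factors $D$ or $\chi(DJD+D')$, where the diagonal matrices have norm at most $M$ and may differ between factors. With suitable cutoffs, $J$ is a word and (5), for $B=J-\beta^2\langle F\rangle$, is a sum of words.

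**Lemma 2.1 (Words).** *W.o.p., every word satisfies*

$$\Big(\sum_{i\ne j}|A_{ij}|^4\Big)^{1/4}+|{\rm diag}(A-A^\circ)|\le C .$$

*The same holds with $J$ replaced by any symmetric $J'$ with $\|J'-J\|_F\le M$.*

*Proof.* By Fourier inversion and Duhamel's formula, derivatives of words are integrals, of bounded total weight, of products of bounded matrices and the directions of differentiation. Let $\theta$ list the diagonal parameters. Then $J\mapsto A(J,\theta)$ is $C$-Lipschitz in Frobenius norm, which reduces the last assertion to the first. Likewise $J\mapsto A(J,\theta)-A(J,\theta')$ is $C|\theta-\theta'|_\infty$-Lipschitz.

Let $N(\cdot)$ be the off-diagonal $\ell^4$ norm plus the diagonal $\ell^2$ norm. If $Z(J)$ is $L$-Lipschitz, its centered entries are sub-Gaussian at scale $CL/\sqrt n$. Hence $\mathbb EN(Z-\mathbb EZ)\le CL$, and Gaussian concentration gives

$$\mathbb P\big(N(Z-\mathbb EZ)>CL(1+t)\big)\le e^{-nt^2}.$$

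Chaining over $2^{-j}$-nets of size $(C2^j)^{Cn}$ yields $\sup_\theta N(A-\mathbb EA)\le C$ w.o.p. Conjugation by sign matrices shows that $\mathbb EA$ is diagonal.

It remains to prove $\mathbb E\,{\rm Tr}\,A={\rm Tr}\,A^\circ+O(1)$ for every word, since this can be applied to $DA$. Compare dimensions $N$ and $2N$, with the diagonal entries repeated. Interpolate using the variance profile $\beta^2(1+t\epsilon_i\epsilon_j)/(2N)$, where $\epsilon=\pm1$ labels the two halves. By Gaussian integration by parts, the derivative of the expected trace is an integral, of bounded weight, of terms

$$N^{-1}\mathbb E\big[{\rm Tr}(\epsilon U){\rm Tr}(\epsilon V)+{\rm Tr}(\epsilon U\epsilon V^\top)\big],$$

with $U,V$ bounded and Lipschitz. The second summand is $O(N)$. Each trace in the first has mean zero, by exchanging the halves, and variance $O(1)$. So the normalized traces differ by $O(1/N)$. Sum over $N=2^jn$. $\square$

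**Lemma 2.2 (Gaussian comparison).** *For all $M,\varepsilon$ there is $\rho>0$ with the following property. Fix $d\in[0,M]^n$ and at most $M$ vectors with $\|\cdot\|\le M$. W.o.p., with a rate independent of these data,*

$$\langle w,Jw\rangle\le\langle(w+p)^2/f\rangle-2\langle w+p,\eta\rangle+\langle f\eta^2\rangle+\beta^2\langle f\rangle\|w\|^2+\varepsilon$$

*for all $\|w\|\le M$, all $f\in[0,M]^n$ with $\|f-d\|\le\rho$, and all combinations $p,\eta$ of the fixed vectors with coefficients bounded by $M$. Here $0/0=0$.*

*Proof.* The Sudakov–Fernique inequality bounds the expected supremum of the difference by the same expression with $\langle w,Jw\rangle$ replaced by $2\beta\|w\|\langle g,w\rangle$, where $g$ is standard Gaussian. Now

$$2\langle w+p,\beta\|w\|g+\eta\rangle\le\langle(w+p)^2/f\rangle+\langle f(\beta\|w\|g+\eta)^2\rangle .$$

The leftover terms $\langle g,p\rangle$, $\langle fg\eta\rangle$ and $\langle f(g^2-1)\rangle$ have expected supremum $O(\sqrt\rho+n^{-1/2})$. Gaussian concentration completes the proof. $\square$

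Let $\Gamma_S(m)$ be (2) with the entries of the first matrix replaced by $1$ on $S$. Put $c_0=(1-\beta)^2/2$.

**Lemma 2.3 (Boundedly many unstable directions).** *There are $K_0,\rho_0>0$ such that the following holds w.o.p. If $m\in[-1,1]^n$ and $|m_i|\le1-\eta$ on $T$, there is $\Pi\succeq0$, supported on $T\times T$, of rank at most $K_0$ and norm at most $C(\eta)$, with*

$$\Gamma_S(m)+\Pi\succeq c_0/2\quad\text{on }T,\qquad\text{for all }|S|\le\rho_0n .$$

*Proof.* Write $\Lambda_S$ for the first matrix in $\Gamma_S(m)$. For fixed $m$, use Lemma 2.2 with $p=0$, no linear term, $f=(1-m^2)/\beta$ off $S$, and $f=1/(\beta(1-\beta))$ on $S$. It gives $\Lambda_S-J\succeq\frac74c_0$ for all $|S|\le\rho_0n$, w.o.p.

Consider the minimum of $\sum_{a\le K}(u^a)^\top(\Lambda_{S^a}-J)u^a$ over orthonormal $u^a$ and small sets $S^a$. It is $\sqrt K$-Lipschitz in Frobenius norm, so it exceeds $\frac32c_0K$ except with probability $e^{-cKn}$. For large $K$, take a union bound over a fixed fine grid of vectors $m$. Rounding toward zero extends the bound, with $c_0K$, to every $m$.

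Choosing orthogonal violating vectors greedily now gives a subspace of codimension less than $K$ on which every $\Lambda_S-J$ is at least $c_0$. Intersect it with $m^\perp$ and $\mathbb R^T$. Since $\Gamma_S(m)$ is bounded on $T$, a large multiple of the complementary projection in $\mathbb R^T$ serves as $\Pi$. $\square$

**Lemma 2.4 (Determinant).** *For each $\iota\in(0,1)$, w.o.p., every $d\in[0,1]^n$ satisfies*

$$\frac1{2n}\log\det(L^\top L+\iota)\le\frac{\beta^2\langle d\rangle^2}2+C_\beta\iota,\qquad L=I-(J-\beta^2\langle d\rangle)d .$$

*Proof.* For fixed $d$, Lemma 2.2 and (5) bound $L^{-1}$ w.o.p. The left side is then at most $n^{-1}\log\det L+C\iota$. By Lemma 2.1, applied to the symmetrized matrix, we may compute this determinant in the free model.

Put $L_z=I-(z\mathsf J-z^2\beta^2\langle d\rangle)d$. By (4), $(L_z^{-1})^\circ=I$. Since $zL_z'=L_z-I+z^2\beta^2\langle d\rangle d$, the normalized log-determinant has derivative $z\beta^2\langle d\rangle^2$. Integrate over $[0,1]$.

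The left side of the lemma is $C_\iota n^{-1/2}$-Lipschitz in Frobenius norm. It concentrates at speed $n^2$, which permits a union bound over a net of $d$. $\square$

## 3 Response at a stable TAP solution

This section is deterministic, given Lemma 2.1. It also applies to the matrices $J'$ allowed there.

A *system* consists of amplitudes $\lambda\in[0,1]^n$ and a field $h\in[-\infty,\infty]^n$. Its Hamiltonian is $\frac12(\lambda x)^\top J(\lambda x)+h\cdot x$. An infinite field pins its spin. A site is *free* if $\lambda_i>0$ and $h_i$ is finite. Put

$$\phi(y)=\lambda\tanh(h+\lambda y),\qquad b(m)=\langle\lambda^2-m^2\rangle .$$

An $\varepsilon$-solution of the system satisfies $\|m-\phi(Jm-\beta^2b(m)m)\|\le\varepsilon$. A *solution* has $\varepsilon=0$.

Call $m$ *$\gamma$-stable on $T$* if the matrix (2) satisfies $\Gamma(m')\succeq\gamma$ on $T$ for all $m'\in(-1,1)^n$ with $\|m'-m\|\le\gamma$.

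**Lemma 3.1 (Correcting an approximate solution).** *Suppose $m$ is an $\varepsilon$-solution, $m$ is $\gamma$-stable on the free sites, and $\|1-\lambda\|\le\varepsilon\le c\gamma^2$. There is exactly one solution within $\gamma/2$ of $m$, and it lies within $C\varepsilon/\gamma$.*

*Proof.* Solutions are critical points of the TAP free energy in the free coordinates. Its gradient is $Jm-\beta^2b(m)m-\phi^{-1}(m)$. Its negative Hessian is (2) with $\lambda^2-m^2$ in place of $1-m^2$, so it is $\gamma/2$-strongly concave on the $\gamma$-ball. At $\phi(Jm-\beta^2b(m)m)$ the gradient has norm $\|\cdot\|\le C\varepsilon$. The maximizer on the ball is therefore within $C\varepsilon/\gamma$. It is interior because $\phi^{-1}$ diverges at the boundary of the box. $\square$

Starting from a configuration $x$, set $x^0=x$, $m^l=\lambda x^l$, $b_l=b(m^l)$, and

$$y^{l+1}=Jm^l-\beta^2b_lm^{l-1},\qquad x^{l+1}=\tanh(h+\lambda y^{l+1}).$$

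Here $b_0=0$. Put $R^l=m^{l-1}-m^l$ and $s_l=\beta^2(b_l-b_{l-1})$. Then

$$y^l-y^{l+1}-s_lm^l=JR^l+s_lR^l-\beta^2b_{l-1}R^{l-1}. \tag{6}$$

For a law $\nu$, consider the vector $(\mathbb E_\nu[x_i\mid x_{-i}]-x^1_i)_i$. Let ${\rm def}(\nu)^2$ be the mean of its squared Euclidean norm. We say that $\nu$ *fits* the system if this norm is at most $C$ throughout the support of $\nu$.

The Gibbs measure $\mu$ of the system fits it, since $|{\rm diag}\,J|\le C$. It also fits the system obtained by setting boundedly many amplitudes to zero. In either case Pinsker's inequality gives

$${\rm def}(\nu)^2\le C(1+\mathcal A(\nu)), \tag{7}$$

where $\mathcal A$ is taken relative to $\mu$.

### Test fields

Write $\nabla_jf(x)=(f(x)-f(x^{(j)}))/(2x_j)$, where $x^{(j)}$ has spin $j$ flipped. A bounded scalar function is a *multiplier* if its gradient has norm $O(1)$, and is *slow* if that norm is $O(n^{-1/2})$.

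A *coefficient of level $k$* is a vector $A$ whose $i$th entry is a function of finitely many $y_i^l$, $l\ge k$, and of finitely many slow scalars. These functions and their derivatives are bounded uniformly in $i$. Write $\partial_lA$ for the partial derivative in $y^l$.

A *test field of level $k$* is a finite sum $p=\sum_aA_az_a$ with coefficients of level $k$. Each $z_a$ is either a *seed*, meaning a multiplier times a fixed vector of Euclidean norm at most one, or the *image* $\tilde p_a$ of an earlier test field $p_a$ of level $k$. The image of $p$ is

$$\tilde p=Jp-\beta^2\sum_{a:\,z_a=\tilde p_a}\langle A_a\rangle p_a-\beta^2\sum_l\langle\partial_lp\rangle m^{l-1},\qquad \partial_lp=\sum_a(\partial_lA_a)z_a. \tag{8}$$

We also allow the construction to begin with one *implicit* field $p=(\text{seed terms})+F\tilde p$. For this field we require

$$F\ge0,\quad \beta|F|_\infty\le\tfrac{1+\beta}2,\quad F^{-1}+\beta^2\langle F\rangle-J\succeq c\ \text{ on }{\rm supp}\,F,\quad |\tilde p|+\|\nabla\tilde p\|_F\le C. \tag{9}$$

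Constants below depend on the size of the construction and its stated bounds.

**Lemma 3.2 (Residuals are weakly negligible).** *If $w$ is a test field of level $k\ge1$ and $\theta$ is a multiplier, then every $\nu$ satisfies*

$$|\mathbb E_\nu[\theta\,w\cdot(x^{k-1}-x^k)]|\le C(1+{\rm def}(\nu)).$$

*It suffices that $w$ be defined within Hamming distance two of the support of $\theta$.*

*Proof.* Call two combinations of words $(Y,P)$ a *creation pair* if $Y\Omega=\ell P\Omega$ in the free model. Then $Y^\circ=0$. The pair $(JD,D)$ has this property, and the property is preserved by sums and by

$$(Y,P)\mapsto(JDY-\beta^2\langle D\rangle P,\ DY). \tag{10}$$

*Step 1: the recursion.* Put $M_0=\lambda$, $N_{l+1}=JM_l-\beta^2b_lM_{l-1}$, and $M_l=\phi'(y^l)N_l$. Since $\langle\phi'(y^l)\rangle=b_l$, each $(N_{l+1},M_l)$ is a creation pair.

Inductively, $\nabla y^l-N_l$ and $\nabla m^l-M_l$ have bounded Frobenius norm. Indeed, Lemma 2.1 then shows that $\nabla y^l$ has bounded operator norm, bounded entrywise $\ell^4$ norm, and a diagonal bounded in $\ell^2$. The chain-rule remainder has entries $O((\nabla y^l)_{ij}^2)$, so its Frobenius norm is bounded. The scalar $b_l$ is slow, so differentiating it also gives a bounded error.

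In the same way, every coefficient satisfies $\nabla A=\sum_l(\partial_lA)N_l$ up to bounded Frobenius norm. Thus $\nabla A$ obeys the same three bounds, and $\langle A\rangle$ is slow.

*Step 2: the divergence of a test field.* With $\odot$ denoting the entrywise product,

$$\nabla(Az)=A\nabla z+z\nabla A-2(\nabla A\odot\nabla z)\,{\rm diag}(x).$$

Induction gives $|p|+\|\nabla p\|_F\le C$ for all test fields and images. It also shows that $\sqrt n\langle\partial_lp\rangle$ is a multiplier.

Write $E\equiv0$ if ${\rm Tr}(AE)=O(1)$ for every word $A$ of bounded length. This relation is preserved under multiplication by words. It holds for matrices of bounded nuclear norm. It also holds for the entrywise product above: use Hölder's inequality with exponents $4,4,2$ off the diagonal and Cauchy–Schwarz on it. Consequently

$$\begin{aligned}\nabla p&\equiv\sum_l(\partial_lp)N_l+\sum_aA_a\nabla\tilde p_a,\\ \nabla\tilde p&\equiv J\nabla p-\beta^2\sum_a\langle A_a\rangle\nabla p_a-\beta^2\sum_l\langle\partial_lp\rangle M_{l-1},\end{aligned}$$

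where $a$ runs over the images. Every other omitted term is a product of two matrices of bounded Frobenius norm.

Define $(Y,P)$ by imposing these relations as equalities, with $Y$ in place of $\nabla\tilde p$ and $P$ in place of $\nabla p$. For explicit steps, (10) shows that $(Y,P)$ is a creation pair.

For the implicit field, put $P_0=\sum_l(\partial_lp)N_l$ and $B=J-\beta^2\langle F\rangle$. The relations read

$$P=P_0+FY,\qquad (I-BF)Y=Y_0-\beta^2\langle F\rangle P_0,$$

where $(Y_0,P_0)$ is a creation pair. The inverse is a sum of words by (5) and (9). By (4), $Y\Omega=\ell(I-F\ell)^{-1}P_0\Omega=\ell P\Omega$. So this is again a creation pair.

In every case $P^\circ=0$. Each word in $P$ has the form $A_1D_*A_2$, where $D_*$ is diagonal and bounded in $\ell^2$: it is $\partial_lp$ or $\langle\partial_lp\rangle I$ for one of the fields in the construction. For bounded diagonal $D$, we have ${\rm Tr}(DA_1D_*A_2)={\rm Tr}(D_*A_2DA_1)$. By Lemma 2.1 this differs from its free value by $O(1)$. Choosing $D$ to be a sign matrix gives

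$$\sum_i|\nabla_ip_i|\le C. \tag{11}$$

*Step 3: induction on $k$.* For $k=1$, apply (11) and the product rule to $U=\theta w$ in the identity

$$\mathbb E_\nu\big[U_i(x_i-\mathbb E_\nu[x_i\mid x_{-i}])\big]=\mathbb E_\nu\big[{\rm Var}_\nu(x_i\mid x_{-i})\nabla_iU_i\big].$$

For the induction step, define

$$F_0(y,r,s)=\frac{\int_0^1e^{s(1-t^2)/2}\cosh(t(y-r))\,dt}{\cosh y\cosh r},\qquad \hat F=\lambda F_0(h+\lambda y,h+\lambda r,\lambda^2s),$$

with $\hat F=0$ at pinned sites. At $s=0$, $F_0$ is the divided difference of $\tanh$. Hence $0<F_0\le e^{|s|/2}$, and all its derivatives are bounded for bounded $s$. Integrating the $t$-derivative of $e^{s(1-t^2)/2}\sinh(t(y-r))$ gives

$$\mathcal S\hat F=\tanh(h+\lambda y)-\tanh(h+\lambda r),\qquad \mathcal Sf:=(y-r-s\phi(y))f-s\partial_yf. \tag{12}$$

Let $w$ have level $k+1$. Then $p=w\hat F(y^k,y^{k+1},s_k)$ has level $k$. With $t=\langle\partial_kp\rangle$, (6) and (12) give

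$$w\cdot(x^k-x^{k+1})=Jp\cdot R^k+s_kp\cdot R^k-\beta^2b_{k-1}p\cdot R^{k-1}-ns_kt .$$

Expand $Jp$ by (8). Every term is covered by the induction hypothesis except $\beta^2t\,m^{k-1}\cdot R^k-ns_kt$. This equals $-\beta^2t\,m^k\cdot R^k$, which is covered too, because $m^k/\sqrt n$ has level $k$. $\square$

**Lemma 3.3 (Decay of residuals).** *Let $\mathcal N_k=\{x:\|R^l\|\le3\beta^{l-1}\text{ for }l\le k+1\}$. Every $\nu$ satisfies*

$$\nu(\mathcal N_k^c)\le C_k(1+{\rm def}(\nu))/\sqrt n .$$

*If $\mu$ fits the system, then $\mu(\mathcal N_k^c)\le e^{-cn}$. Moreover, for each $\varepsilon>0$ and each fixed $\|z\|\le1$,*

$$\mu\big(|\langle z,m^0-m^k\rangle|+|\langle m^k,m^0-m^k\rangle|>\varepsilon\big)\le e^{-c(k,\varepsilon)n}.$$

*On $\mathcal N_k$, each $m^l$ with $l\le k$ is a $C\beta^l$-solution, with $C$ independent of $k$.*

*Proof.* Let $\Theta$ be one of $\langle z,R^l\rangle$, $\langle m^j,R^l\rangle$ or $\langle y^{j+1},R^l\rangle$, with $j\ge l$. These scalars are slow. Lemma 3.2 applies to them, since $y^{j+1}/\sqrt n$ is the image of $m^j/\sqrt n$. Thus

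$$|\mathbb E_\nu\Theta|+\mathbb E_\nu\Theta^2\le C(1+{\rm def}(\nu))/\sqrt n .$$

The tilt of $\mu$ by $e^{tn\Theta}$ has defect at most $C(1+|t|\sqrt n)$. Integration in $t$ gives $\log\mathbb E_\mu e^{tn\Theta}\le C(|t|\sqrt n+t^2n)$, and hence exponential tails.

Let $\approx$ denote equality up to bounded multiples of finitely many such $\Theta$. Then $s_l\approx\beta^2\|R^l\|^2$. Equation (6) at index $l+1$ gives $\langle JR^{l+1},R^l\rangle\approx\beta^2b_l\|R^l\|^2$. Since $\phi$ is increasing and $1$-Lipschitz, (6) yields

$$\|R^{l+1}\|^2\le\langle R^{l+1},y^l-y^{l+1}\rangle\approx\beta^2\|R^l\|^2(b_l+\|R^{l+1}\|^2)\approx\beta^2b_{l+1}\|R^l\|^2 .$$

As $b_{l+1}\le1$ and $\|R^1\|\le2$, we have $x\in\mathcal N_k$ whenever the $\Theta$ are small enough. The last assertion follows from the recursion. $\square$

**Proposition 3.4 (Dimension-free response).** *For each $\gamma$ there is $\rho>0$ such that the following holds for every fixed $k\ge2$. Let $\|1-\lambda\|\le\rho$, and let $m$ be a solution that is $\gamma$-stable on the free sites. Put $r=Jm-\beta^2b(m)m$, $x^*=\tanh(h+\lambda r)$, and*

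$$\mathcal W(\rho)=\{x:\|m^l-m\|\le\rho\text{ for }k-2\le l\le k\}.$$

*Then every $\nu$ satisfies*

$$|\mathbb E_\nu x-x^*|\le C(1+{\rm def}(\nu))+2\sqrt n\,\nu(\mathcal W(\rho)^c). \tag{13}$$

*If $\mu$ fits the system and $\mu(\mathcal W(\rho)^c)\le e^{-cn}$, then for all $u$ and $\nu$,*

$$\log\mathbb E_\mu e^{u\cdot(x-\mathbb E_\mu x)}\le C|u|^2,\qquad |\mathbb E_\nu x-\mathbb E_\mu x|^2\le C\,{\rm KL}(\nu\|\mu). \tag{14}$$

*Proof.* Write $b=b(m)$, $e=m^k-m$ and $s=\beta^2(b-b_{k-1})$. Evaluate $\hat F$ and $F=\lambda\hat F$ at $(y^k,r,s)$, and denote partial derivatives by subscripts. From (12) and its $r$-derivative,

$$\mathcal S\hat F=x^k-x^*,\qquad \mathcal SF=e,\qquad \mathcal SF_r=F-\phi'(r). \tag{15}$$

Fix $|u|=1$ and put $B=J-\beta^2\langle F\rangle$. On $\mathcal W(3\rho)$, solve the following linear equations for $(z,\sqrt n\,t,\sqrt n\,t')$:

$$\begin{aligned}p&=\hat Fu+Fz+t'F_r,& t&=\langle\hat F_yu+F_yz+t'F_{ry}\rangle,\\ z&=Bp-\beta^2t(m^{k-1}+m),& t'&=\beta^2\langle p,e\rangle .\end{aligned}$$

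On this set $\|F-(1-m^2)\|+\|F_y+mF\|\le C\rho$ and $F\le e^{C\rho}$. Use stability at a nearby vector $m'$ with $1-m'^2=F\wedge1$ on the support of $F$. For small $\rho$ this gives

$$F^{-1}-B-2\beta^2mm^\top/n\succeq\gamma/2\quad\text{on }{\rm supp}\,F .$$

Replace $e$, $m^{k-1}$ and $F_y$ in the equations by $0$, $m$ and $-mF$. The resulting system reduces to inverting $I-(B+2\beta^2mm^\top/n)F$, which is possible with a bounded inverse by (5). The replacement changes the operator by $O(\rho)$. Thus the original system has a bounded inverse, for a small $\rho$ independent of $k$.

Write the system as $\mathbf M\mathbf z=\mathbf b$. Then $\nabla_j\mathbf z=\mathbf M(x^{(j)})^{-1}(\nabla_j\mathbf b-(\nabla_j\mathbf M)\mathbf z)$. The coefficient bounds in the proof of Lemma 3.2 give $\|\nabla\mathbf z\|_F\le C$. Hence $p$ is an implicit test field of level $k$, with $\tilde p=z+\beta^2tm$ and $\langle\partial_kp\rangle=t$.

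We compute $p\cdot(y^k-r-sm^k)-nst$ in two ways. By (15) it equals

$$u\cdot(x^k-x^*)+z\cdot e+\beta^2(\langle F\rangle-b)\,p\cdot e .$$

On the other hand,

$$\begin{gathered}y^k-r-sm^k=J(e+R^k)-\beta^2be-\beta^2b_{k-1}(R^{k-1}+R^k),\\ Jp=\tilde p+\beta^2\langle F\rangle p+\beta^2tm^{k-1},\qquad ns=\beta^2(m^{k-1}+m)\cdot(e+R^k).\end{gathered}$$

So it also equals $z\cdot e+\beta^2(\langle F\rangle-b)p\cdot e$, plus terms covered by Lemma 3.2. Therefore $u\cdot(x^k-x^*)$ is a sum of such terms, and by telescoping so is $u\cdot(x-x^*)$. Multiply by a slow cutoff equal to one on $\mathcal W(\rho)$ and zero outside $\mathcal W(2\rho)$. This proves (13).

The tilt of $\mu$ by $e^{u\cdot x}$ has defect $O(1+|u|)$. It remains concentrated on $\mathcal W(\rho)$ when $|u|\le c\sqrt n/4$. By (13), tilting then moves the mean by at most $C(1+|u|)$. For larger $u$ this bound is trivial. Integration bounds the centered log-Laplace transform by $C(|u|+|u|^2)$, which for a centered variable improves to $C|u|^2$. The second part of (14) follows by duality. $\square$

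## 4 Trial measures and the law of an approximate solution

Let $\pi_r$ be the product measure with mean $\tanh r$. For $m=\tanh r\in[-1,1]^n$, let

$$h(m)=r-Jm+\beta^2b(m)m$$

be the field for which $m$ is a solution.

**Lemma 4.1 (A trial measure at every magnetization).** *For each $\varepsilon>0$, w.o.p., the following holds for every $m=\tanh r$. With $e=x-m$ and $b=b(m)$,*

$$\log\mathbb E_{\pi_r}\exp\{\tfrac12e^\top Je+\beta^2b\,m\cdot e\}\ge n\beta^2b^2/4-\varepsilon n. \tag{16}$$

*Moreover, there is a law $\nu$ with $\|\mathbb E_\nu x-m\|\le\varepsilon$ and $\mathcal A_{h(m)}(\nu)\le\varepsilon n$.*

*Proof.* First fix $r$, and let $G$ have the law of $J$. The weight

$$\mathcal L(x)=\exp\{\tfrac12e^\top Ge-\beta^2|e|^4/(4n)\}$$

has mean one, and $\mathbb E[\mathcal L(x)\mathcal L(x')]=\exp\{\beta^2(e\cdot e')^2/(2n)\}$.

The band $|\langle m,e\rangle|\le n^{-1/10}$ has $\pi_r$-probability $1-o(1)$, and $\|e\|^2=b+o(1)$ there. Given such an $x$, the variable $e\cdot e'$ is sub-Gaussian with variance proxy $(1+o(1))n$. Since $\beta<1$, the partition function on the band has bounded second moment. Pairs with $|\langle e,e'\rangle|>n^{-1/10}$ contribute $o(1)$ to that moment.

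By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have $\mathbb E_{\pi_r}\mathcal L\ge1/4$, and the law $\nu\propto\mathcal L\pi_r$ satisfies

$$n^{-1}\|\mathbb E_\nu ee^\top\|\le(\mathbb E_{\nu\otimes\nu}\langle e,e'\rangle^2)^{1/2}=o(1).$$

Now restrict $r$ to the grid with mesh $1/L$ in $[-L,L]$, together with $\pm\infty$. By Gaussian isoperimetry and a union bound, w.o.p. each grid point has such a $G$ with $\|J-G\|_F\le C(L)$. Then $\mathbb E_\nu\|(J-G)e\|^2=o(1)$. Jensen's inequality under $\nu$ gives (16).

The vector of local fields of $\nu$ is $r+Ge+\beta^2\|e\|^2m$, up to $o(1)$ in $\|\cdot\|$. That of $\mu_{h(m)}$ is $r+Je+\beta^2bm$, up to the same error. Each one-site relative entropy is at most half the squared difference of the fields. Hence $\mathcal A_{h(m)}(\nu)=o(n)$.

For general $r$, round to a grid point $\check r$, sending entries outside $[-L,L]$ to $\pm\infty$. Then $\pi_{\check r}\le e^{Cn/L}\pi_r$, which transfers (16). At a newly pinned site, write the local field of $\mu_{h(m)}$ as $r_i+w_i$, where $\|w\|\le C$. That site contributes at most $e^{-L}+Cw_i^2/L$ to $\mathcal A_{h(m)}$. Take $L$ large. $\square$

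**Lemma 4.2 (Approximate solutions have Gaussian fields).** *Consider a sequence $n\to\infty$ and a $\sigma$-field $\mathcal G$. Suppose the law of $G$ given $\mathcal G$ has expected relative entropy $o(n)$ from the law of $J$. Let $a\in[-\infty,\infty]^n$ and $q\in[-1,1]^n$ be $\mathcal G$-measurable. For a random vector $g$, put*

$$m=\tanh(a+g),\qquad d=1-m^2,\qquad b=\langle d\rangle,\qquad v=m-q .$$

*Assume that $\|g-(G-\beta^2b)v\|\to0$ and $\beta^2\|v\|^2\to s>0$ in probability. Then the following hold, with errors tending to zero in probability.*

*(i) On an extension of the space, $\|g-Z\|\to0$ for some $Z\sim N(0,sI)$ independent of $\mathcal G$.*

*(ii) With $\alpha=\langle w,v\rangle/\|v\|^2$,*

$$\langle w,Gw\rangle\le\langle(w+p)^2/f\rangle-2\langle w+p,\eta\rangle+\langle f\eta^2\rangle+2\alpha\langle w,g\rangle+\langle f\rangle(\beta^2\|w\|^2-\alpha^2s)+o(1). \tag{17}$$

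*This is uniform over $\|w\|\le C$ and over $f\in[0,C]^n$ within $o(1)$ of $d$ or of $d/\beta$. It is also uniform over bounded combinations $p,\eta$ of $g$, $m$, and finitely many $\mathcal G$-measurable vectors with $\|\cdot\|\le C$.*

*Proof.* Discard an event of vanishing probability. By (3), we may assume that the errors in the hypotheses are uniform, that $\|G\|\le2\beta+o(1)$, and that Lemma 2.4 holds for $G$ with $\iota\to0$ slowly. Define $\vartheta$ by

$$\langle v,Gv\rangle=2(\vartheta+\beta^2b)\|v\|^2 .$$

Then $\vartheta\le\beta-\beta^2b+o(1)$. Add rounded values of $b$ and $\vartheta$ to $\mathcal G$, at entropy cost $o(n)$. All entropies below are conditional on $\mathcal G$, and $\mathsf H$ denotes differential entropy.

Let $\Phi(g)=g-(G-\beta^2b(g))v(g)$. Its Jacobian is $L=I-(G-\beta^2b)d$ plus a bounded matrix of rank one. Put

$$g'=g+\sigma(L^\top L+\iota)^{-1/2}Z_0,$$

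where $Z_0$ is an independent standard Gaussian conditioned on $\|Z_0\|\le2$, and $\|\Phi(g)\|\ll\sigma\ll\iota$. Then $\|g'-g\|=o(1)$. Taylor's formula gives $\mathbb E\|\Phi(g')\|^2\le(1+o(1))\sigma^2$. From now on $v$ and $d$ are evaluated at $g'$. We obtain

$$\begin{aligned}\mathsf H(g'\mid G,g)&\ge\tfrac n2\log(2\pi e\sigma^2)-\tfrac n2\beta^2\mathbb Eb^2-o(n),\\ \mathsf H(Gv\mid g')&\le\tfrac n2\log(2\pi e\sigma^2)+o(n).\end{aligned}$$

The expected relative entropy of $G$ given $g'$ from the GOE law is at most $o(n)+\mathsf H(g')-\mathsf H(g'\mid G,g)$. Under the GOE law, $Gv$ is independent of the compression of $G$ to $v^\perp$. Let $\mathsf K$ be the expected relative entropy of this compression given $g'$, and let $\varrho_v$ be the Gaussian density of $Gv$. Superadditivity gives

$$\mathsf K\le\mathsf H(g')+\tfrac n2\beta^2\mathbb Eb^2+\mathbb E\log\varrho_v(Gv)+o(n).$$

The covariance in $\varrho_v$ is $\beta^2(|v|^2I+vv^\top)/n$. With $\tilde g=g'-\vartheta v$, completing the square yields

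$$-\log\varrho_v(Gv)=\frac n2\log(2\pi s)+\frac{|\tilde g|^2}{2s}+\frac{n(\vartheta+\beta^2b)^2}{2\beta^2}+o(n).$$

The map $g'\mapsto\tilde g$ is a coordinatewise diffeomorphism with derivative $1-\vartheta d$. Therefore

$$\mathsf K+{\rm KL}(\tilde g\,\|\,N(0,sI))\le n\,\mathbb E\Big[\langle-\log(1-\vartheta d)-\vartheta d\rangle-\frac{\vartheta^2}{2\beta^2}\Big]+o(n).$$

The average inside the brackets is at most

$$\frac{\vartheta^2b}{2(1-\vartheta_+)}\le\frac{\vartheta^2}{2(1-\beta+\beta^2)}+o(1).$$

Since $1-\beta+\beta^2>\beta^2$, we conclude that $\vartheta\to0$ and that both entropies on the left are $o(n)$. The Gaussian transport inequality gives (i).

For (ii), write $w=\alpha v+w_\perp$. As $\vartheta\to0$,

$$\langle w,Gw\rangle=\langle w_\perp,Gw_\perp\rangle+2\alpha\langle w,g\rangle+o(1).$$

Since $\mathsf K=o(n)$, (3) transfers Lemma 2.2 to the compression. Apply it to $w_\perp$, with $p+\alpha v$ in place of $p$. $\square$

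## 5 Pinning preserves stability

Let $h$ be $\gamma$-regular, with exceptional set $S_0$. We may assume $\gamma\le c_0/2$. The *deleted system* has field $h$ and amplitudes $\mathbf 1_{S_0^c}$. For large $n$, each of its $\gamma/10$-solutions is $\gamma/8$-stable on $S_0^c$.

The map $y\mapsto y-(J-\beta^2b(\phi(y)))\phi(y)$ is a bounded perturbation of the identity, so it has degree one. Stability makes its Jacobian determinant positive at every zero. The deleted system therefore has a unique solution $m^*$. By Lemma 3.1, for small $\varepsilon$,

$$\text{every $\varepsilon$-solution of the deleted system is within $C\varepsilon/\gamma$ of $m^*$.} \tag{18}$$

Let $m^\circ$ be $m^*$ rounded toward zero on the grid of mesh $1/\lceil100/\gamma\rceil$. We first gain extra stability in sparse directions outside a small set.

**Lemma 5.1 (The exceptional block).** *For each $\delta_0>0$ there is $\rho_1=\rho_1(\beta,\gamma,\delta_0)>0$ such that, on the event of Lemma 2.3, there is a set $S\supseteq S_0$ with $|S|\le\delta_0n$ and*

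$$\Gamma_{S'}(m^\circ)\succeq\gamma/2\ \text{ on }S_0^c\qquad\text{whenever }S'\cap S=\varnothing,\ |S'|\le\rho_1n .$$

*Proof.* Work on $S_0^c$. Put $H=\Gamma(m^\circ)-\gamma/2\succeq\gamma/2$. The matrix $M=\Gamma(m^\circ)-\Gamma_{S'}(m^\circ)$ is nonnegative, bounded, diagonal and supported on $S'$. Lemma 2.3 gives $H+\Pi\succeq M+c_0/4$, and hence

$$\|M^{1/2}(H+\Pi)^{-1}M^{1/2}\|\le1-c .$$

The matrix $H^{-1}-(H+\Pi)^{-1}$ is positive semidefinite with trace at most $2K_0/\gamma$. Let $S$ consist of $S_0$ and the sites of its $\lfloor\delta_0n/2\rfloor$ largest diagonal entries. Its restriction to $S'$ then has trace $O(\rho_1/\delta_0)$. For small $\rho_1$ we get $\|M^{1/2}H^{-1}M^{1/2}\|\le1$, which means $H\succeq M$. $\square$

Write $m^k(x;U)$ for the recursion with unit amplitudes and with the spins in $U$ pinned to $x_U$.

**Proposition 5.2 (Persistence of stability).** *Given $\gamma,\delta_0$, there is $\gamma'>0$ such that for every sufficiently large fixed $k$ the following holds w.o.p. For every $\gamma$-regular $h$, with $S$ as in Lemma 5.1, and every $U\supseteq S$,*

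$$\mu_h\big(m^k(x;U)\text{ is not }2\gamma'\text{-stable on }U^c\big)\le e^{-cn}.$$

*Proof.* *Step 1: a contradicting sequence.* Suppose the statement fails. Let $\gamma'\to0$ and $k\to\infty$. For each such pair, take the exponential rate much smaller, and $n$ much larger, than the preceding lemmas require at precision $1/k$. We obtain disorder events of probability $e^{-o(n)}$. On them there are $h$, $U$, and a set of configurations of $\mu_h$-mass $e^{-o(n)}$ on which stability fails. All choices are made measurably.

Condition $J$ on this event and $X\sim\mu_h$ on this set. Put

$$m=m^k(X;U),\qquad e=X-m^*,\qquad v=m-m^*,\qquad \xi=X-m .$$

After further restriction, $\beta^2\|v\|^2\to s$ for a constant $s\ge0$. There are $m'$ with $\|m'-m\|=o(1)$, and $u$ supported off $U$, such that

$$\|u\|=1,\qquad\langle u,\Gamma(m')u\rangle\le o(1). \tag{19}$$

If $s=0$, then $m'$ is an $o(1)$-solution for $h$, contrary to regularity. So $s>0$.

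Given $J$, let $\bar u$ maximize $z\mapsto\log\mathbb E\,e^{\tau\langle u,z\rangle}-\tau\|z\|^2/2$, with $\tau=\sqrt n$. Tilt the law of $X$ by $e^{\tau\langle u,\bar u\rangle}$. Its density relative to $\mu_h$ remains at most $e^{o(n)}$. The first- and second-order conditions show that $u$ now has mean $\bar u$, and that ${\rm Var}\langle z,u\rangle\le\|z\|^2/\tau$.

Call a random vector $V$ *diffuse* if

$$\sup_{\|z\|\le1}\mathbb E[\langle z,V\rangle^2\mid J]=o(1)$$

uniformly in $J$. Then $w=u-\bar u$ is diffuse. By Lemma 3.3 and (18), so are $\xi$, $e$ and $v$. The same lemma shows that $\langle\xi,m\rangle\to0$ and that $m$ is an $o(1)$-solution of the pinned system. With $b=b(m)$ and $b^*=b(m^*)$, it follows that, in probability,

$$\|e\|^2=b^*+o(1),\qquad \beta^2\langle e,v\rangle=s+o(1),\qquad\beta^2(b^*-b)=s+o(1). \tag{20}$$

*Step 2: an independent matrix.* Put $r=h+Jm^*-\beta^2b^*m^*$, so that $\|\tanh r-m^*\|=o(1)$. Let $\hat r$ be $r$ clipped to $[-L,L]$ and rounded to mesh $1/L$. Let $\hat u$ approximate $\bar u$ within $1/L$, in a net of the unit ball of vectors supported off $U$. The data

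$$\mathcal Z=(\hat r,m^\circ,U,\hat u)$$

are a function of $J$ and take at most $e^{C(L)n}$ values. By the Gaussian transport inequality, there is a matrix $G$, with the unconditioned law of $J$ and independent of $\mathcal Z$, such that $\mathbb E\|J-G\|_F^2\le C'(L)$. Take $G$ conditionally independent of $X$ given $J$. For each diffuse vector $V$ above,

$$\mathbb E\|(J-G)V\|^2\le C'(L)\cdot o(1). \tag{21}$$

Let $L\to\infty$ slowly enough that this tends to zero. Since $J$ and $G$ have bounded operator norm with high probability, we may now replace $\bar u$ by $\hat u$.

*Step 3: the planted law.* Expand the Hamiltonian about $m^*$. Using (16) and $\pi_r\le e^{o(n)}\pi_{\hat r}$, we get

$$\log\mu_h(X)\le\log\pi_{\hat r}(X)+\tfrac12e^\top Je+\beta^2b^*m^*\cdot e-\tfrac n4\beta^2b^{*2}+o(n).$$

Put $\hat e=X-\tanh\hat r$ and $\tilde G=G-\beta^2\hat e\hat e^\top/n$. Consider the reference law under which, given $\mathcal Z$, we have $X\sim\pi_{\hat r}$ and $\tilde G$ is an independent GOE matrix of the same scale. Its density with respect to counting measure times the GOE law of $G$ is

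$$\pi_{\hat r}(X)\exp\{\tfrac12\hat e^\top G\hat e-\beta^2|\hat e|^4/(4n)\}.$$

The entropy of $X$ given $(G,\mathcal Z)$ is at least its entropy given $J$. The last two displays, (20) and (21) therefore show that the actual law has relative entropy $o(n)$ from the reference law.

In particular, $\tilde G$ satisfies the entropy hypothesis of Lemma 4.2 with $\mathcal G=\sigma(\mathcal Z,X)$. Also, given $\mathcal Z$, the vector $X$ is within $o(1)$ of a sample from $\pi_{\hat r}$.

By (20) and (21), $Jv=\tilde Gv+se+o(1)$. The pinned TAP equation becomes

$$m=\tanh(\hat r+sX+g)+o(1)\ \text{ off }U,\qquad m=X\ \text{ on }U,\qquad g=(\tilde G-\beta^2b)v .$$

Thus Lemma 4.2 applies with $q=\tanh\hat r$, with $a=\hat r+sX$ off $U$, and with $a=\pm\infty$ on $U$. Empirical averages can be computed from independent sites with $X_i\sim\pi_{\hat r_i}$ and $g_i\sim N(0,s)$.

We record the one-site identities off $U$. Given $y=\hat r+sX+g$, the spin has mean $m=\tanh y$ and variance $d=1-m^2$. Comparison with the best linear estimator gives

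$$\mathbb Ed\le(\cosh^2\hat r+s)^{-1}. \tag{22}$$

Also $g+s\xi=y-\hat r-sm$, and integration by parts gives $\mathbb E[(g+s\xi)\psi(y)]=s\,\mathbb E\psi'(y)$. Let $\alpha,c_2,\varphi$ be constants, and put $c_1=\alpha s$, $\zeta=\alpha(g+s\xi)$ and $\psi=2c_1m+\varphi$. Then

$$\mathbb E[d\zeta^2]=\alpha^2s\,\mathbb Ed+c_1^2\,\mathbb E[4m^2d-3d^2],\qquad \mathbb E[d\zeta\psi]=c_1\mathbb E[2c_1d^2-2md\psi].$$

Hence $\eta=\zeta+\psi+c_2\xi$ satisfies

$$\mathbb E[d\eta^2]=(\alpha^2s+\varphi^2)\,\mathbb Ed+(c_1^2+c_2^2)\,\mathbb Ed^2. \tag{23}$$

*Step 4: the Hessian.* Take

$$c_*=\beta^2\langle m^*,\bar u\rangle,\qquad c_1=\beta^2\langle v,w\rangle,\qquad c_2=\beta^2\langle\xi,w\rangle,\qquad\alpha=c_1/s .$$

Let $f=1-m'^2$ off $U$ and $f=0$ on $U$. Let $S'=\{i:|\bar u_i|>\omega\}$, where $\omega\to\infty$ slowly compared with all previous errors. Then $|S'|=o(n)$ and $S'\cap S=\varnothing$. Put $\varphi=\kappa\bar u$, where

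$$\kappa=(1-m^{\circ2})^{-1}+s\ \text{ off }S',\qquad\kappa=1\ \text{ on }S',$$

and define $\eta$ as in (23). By diffuseness and (21), up to $o(1)$,

$$\begin{gathered}\langle u,Ju\rangle=\langle\bar u,J\bar u\rangle+\langle w,\tilde Gw\rangle+\beta^{-2}(c_1+c_2)^2,\\ 1=\|\bar u\|^2+\|w\|^2,\qquad \beta^2\langle m,u\rangle=c_*+c_1,\\ \langle u,\eta\rangle=\alpha\langle w,g\rangle+\langle\bar u,\varphi\rangle+\beta^{-2}\big[(c_1+c_2)c_2+2c_1(c_*+c_1)\big].\end{gathered}$$

Off $S'$, use (22), (23) and the law of large numbers. On $S'$, use $f\le1$ and $\|(\eta-\varphi)\mathbf 1_{S'}\|=o(1)$. This gives

$$\langle f\eta^2\rangle\le\alpha^2sb+\langle\kappa\bar u^2\rangle+c_1^2+c_2^2+o(1).$$

Insert these relations into (17), with $p=\bar u$. The terms involving $\alpha$ cancel, and

$$(c_1+c_2)^2+2(c_*+c_1)^2-2(c_1+c_2)c_2-4c_1(c_*+c_1)=2c_*^2-c_1^2-c_2^2 .$$

We obtain

$$\langle u,\Gamma(m')u\rangle\ge\Big[\langle(\kappa+\beta^2b)\bar u^2\rangle-\langle\bar u,J\bar u\rangle-2\beta^2\langle m^*,\bar u\rangle^2\Big]+(\beta^{-2}-1)(c_1^2+c_2^2)-o(1).$$

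Because $s+\beta^2b=\beta^2b^*+o(1)$, the gain in (22) exactly replaces the Onsager term lost by pinning. The bracket is at least $\langle\bar u,\Gamma_{S'}(m^\circ)\bar u\rangle-\frac\gamma4\|\bar u\|^2-o(1)$. By Lemma 5.1, it is at least $\frac\gamma4\|\bar u\|^2-o(1)$. Now (19) forces $\|\bar u\|,c_1,c_2\to0$.

Apply (17) again, with $f/\beta$ in place of $f$ and $\eta=0$. It gives $\langle u,Ju\rangle\le\beta\langle u^2/f\rangle+\beta b+o(1)$. Therefore

$$\langle u,\Gamma(m')u\rangle\ge(1-\beta)\big(\langle u^2/f\rangle-\beta b\big)-o(1)\ge(1-\beta)^2-o(1). \tag{24}$$

This contradicts (19). $\square$

## 6 Removing one block at a time

For $f\ge0$, write $\mathcal A(f)=\sum_i\mathbb E_\mu{\rm Ent}(f\mid x_{-i})$. This equals $\mathcal A(\nu)$ when $f=d\nu/d\mu$. We use the formula

$${\rm Ent}\,f=\inf_{a>0}\mathbb E\int_a^f\log(t/a)\,dt. \tag{25}$$

It shows that expected conditional entropies decrease under further conditioning.

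**Lemma 6.1 (Decoupling a small block).** *For each $\gamma$ there is $\rho>0$, and for each $k\ge2$ there is $\delta>0$, with the following property. Let $\mu=\mu_h$, where $h$ may have infinite entries. Consider the system with field $h$, zero amplitude at no more than $1/\gamma$ sites, and unit amplitude elsewhere. Suppose it has a solution that is $\gamma$-stable on its free sites, and that the associated set $\mathcal W=\mathcal W(\rho)$ satisfies $\mu(\mathcal W^c)\le e^{-cn}$.*

*Then every set $S$ of at most $\delta n$ unpinned sites satisfies*

$${\rm Ent}_\mu f\le C\mathcal A(f)+C\,\mathbb E_\mu{\rm Ent}(f\mid x_S)+e^{-c'n}|f|_\infty, \tag{26}$$

$${\rm KL}(\nu_S\|\mu_S)\le C\big(1+\mathcal A(\nu)+n\,\nu(\mathcal W^c)\big). \tag{27}$$

*Without the stability and concentration assumptions, ${\rm KL}(\nu_S\|\mu_S)\le\mathcal A(\nu)+Cn$.*

*Proof.* Let $P_S$ be the coordinate projection. For $0\le t\le1$, put $\Lambda_t=I-tP_S$ and

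$$A_t=P_SJ\Lambda_t+\Lambda_tJP_S+3\delta^{-1}P_S+3\delta I\succeq0 .$$

Observe $X\sim\mu$ through $dY=A_tX\,dt+A_t^{1/2}dB$. Up to a diagonal matrix, $\int_0^tA=J-\Lambda_tJ\Lambda_t$. Thus the posterior $\mu_t$ has amplitudes $\Lambda_t$ and field $h+Y_t$. Under $\mu_1$, the spins in $S$ are independent of each other and of the rest.

Let $\nu_t\propto f\mu_t$. Itô's formula gives the standard identity [11]

$$-\frac d{dt}\mathbb E\,{\rm Ent}_{\mu_t}f=\frac12\mathbb E\Big[(\mathbb E_{\mu_t}f)\,\big|A_t^{1/2}(\mathbb E_{\nu_t}x-\mathbb E_{\mu_t}x)\big|^2\Big]. \tag{28}$$

Call the observation at time $t$ good if $\|Y_t\mathbf 1_{S^c}\|\le10\sqrt\delta$ and $\mu_t(\mathcal W^c)\le e^{-cn/2}$. By Gaussian concentration and Markov's inequality, this fails with exponentially small probability.

At a good observation, the first $k$ iterates move by at most $C_k\sqrt\delta$. By Lemma 3.1 the solution moves by at most $C\sqrt\delta/\gamma$. So, for small $\rho$ and then small $\delta$, Proposition 3.4 applies to $\mu_t$, with a set containing $\mathcal W$.

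Use (14) at good observations and the trivial bound $2\sqrt n$ on the difference of means otherwise. The right side of (28) is at most $C\,\mathbb E\,{\rm Ent}_{\mu_t}f+e^{-c'n}|f|_\infty$. Grönwall's inequality, tensorization for $\mu_1$, and (25) give (26).

For (27), let $f=d\nu/d\mu$. The integral $I(t)$ of (28) is the relative entropy between the two laws of the observations up to time $t$. By (3), a bad observation has $\nu$-probability at most $C(I(t)+1)/n$. Equations (7), (13) and (25) give

$$I'(t)\le C\big(1+\mathcal A(\nu)+n\,\nu(\mathcal W^c)+I(t)\big).$$

The chain rule and the product structure of $\mu_1$ give ${\rm KL}(\nu_S\|\mu_S)\le I(1)+\mathcal A(\nu)$. This proves (27). The last assertion uses only $I'\le Cn$. $\square$

*Proof of Theorem 1.1(a).* Fields close enough to a $\gamma$-regular field are $\gamma/2$-regular, so it suffices to treat $h$ itself. Write $\mu=\mu_h$.

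*Choice of blocks.* Take $\rho$ from Lemma 6.1 for $\gamma/8$. By (18), there is $k_0$ such that $\mathcal N_{k_0}\subseteq\mathcal W(\rho)$ for the deleted system. Let $\delta_0$ be a corresponding block size, small also in terms of $\gamma$. Take $S$ and $\gamma'$ from Section 5.

Next take $\rho'$ from Lemma 6.1 for $\gamma'$, then a large $k\ge k_0$, and then the corresponding $\delta$. Order the sites so that $S=[j_0]$ comes first. Split the remaining sites into $O(1/\delta)$ consecutive blocks of size at most $\delta n$.

Let $\mathcal N$ consist of the configurations that lie in $\mathcal N_{k_0}$ for the deleted system and satisfy

$$\|R^l(x;[j])\|\le4\beta^{l-1}\qquad\text{for all }l\le k+1,\ j\ge j_0 .$$

Changing $j$ to $j'$ moves these vectors by at most $C_k\sqrt{|j-j'|/n}$. Lemma 3.3, applied conditionally on $x_{[j]}$ for a bounded grid of $j$, therefore gives

$$\mu(\mathcal N^c)\le e^{-cn},\qquad\nu(\mathcal N^c)\le C\sqrt{(1+\mathcal A(\nu))/n}. \tag{29}$$

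*Following the solution.* Let $m_{j_0}$ be the solution near $m^*$ of the system pinned on $[j_0]$. If $m_{j-1}$ is defined and $\gamma'$-stable on $[j-1]^c$, let $m_j$ be the nearby solution of the system pinned on $[j]$. Both exist by Lemma 3.1. The vector $m_j$ depends only on $x_{[j]}$.

If $x\in\mathcal N$ and $m_j$ is defined, then

$$\|m^l(x;[j])-m_j\|\le C\beta^k/\gamma'\qquad(k-2\le l\le k). \tag{30}$$

For $j=j_0$, this follows from (18) and Lemma 3.1. Pinning one more spin moves the iterates by $O(n^{-1/2})$. They remain in the stability ball of the preceding solution, and Lemma 3.1 restores the bound. We choose $k$ so that the right side of (30) is much smaller than $\gamma'$ and $\rho'$.

Call $x_{[j]}$ good if $m_j$ is defined and $\gamma'$-stable on $[j]^c$, and $\mu(\mathcal N^c\mid x_{[j]})\le e^{-cn/2}$. Proposition 5.2, (29), (30) and a union bound over $j$ show that bad pinnings have exponentially small $\mu$-probability. At a good pinning, Lemma 6.1 applies to the next block, and its set $\mathcal W$ contains every extension lying in $\mathcal N$.

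*Two inequalities.* Iterating (26) over the blocks gives

$${\rm Ent}_\mu f\le C\mathcal A(f)+e^{-cn}|f|_\infty. \tag{31}$$

Let $I_a$ be the relative entropy of the marginal of $\nu$ on the first $a$ blocks. By (3), a bad pinning of those blocks has $\nu$-probability at most $C(I_a+1)/n$. Lemma 6.1 gives

$$I_{a+1}\le C\big(I_a+1+\mathcal A(\nu)+n\,\nu(\mathcal N^c)\big).$$

By (29), for each $\varepsilon>0$ and large $n$,

$${\rm Ent}_\mu f\le C_\varepsilon\mathcal A(f)+\varepsilon n\,\mathbb E_\mu f. \tag{32}$$

*Combining them.* Let $\mathbb E_\mu f=1$. With $c$ from (31), put $M=e^{cn/2}$, $\varepsilon=c/4$ and $g=\min(f,f^2/M)$. A change of variable in (25) gives $\mathcal A(g)\le4\mathcal A(f)$ and $\mathcal A(f\wedge M)\le\mathcal A(f)$. Also

$$g(\varepsilon n-\log g)_+\le e^{\varepsilon n/2}\sqrt g\le e^{-cn/8}f .$$

Since $\mathbb Eg\le1$, (32) yields

$$\tfrac12\mathbb E[f\log f;\,f\ge M]-e^{-cn/8}\le\mathbb E[g(\log g-\varepsilon n)]\le C\mathcal A(f).$$

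Finally ${\rm Ent}\,f\le{\rm Ent}(f\wedge M)+\mathbb E[f\log f;\,f\ge M]$. Applying (31) to $f\wedge M$ proves (1).

*Mixing.* After $\lceil3n\log n\rceil$ steps, except with probability $O(n^{-2})$, every spin with $|h_i|>n$ agrees with its field. Such configurations have $\mu$-mass at least $e^{-Cn^2}$. By (1) and Pinsker's inequality, another $Cn\log n$ steps bring the total-variation distance below $1/n$. Since $(1-{\rm gap})^t$ is at most twice the worst-start distance at time $t$, the gap is at least $1/(Cn)$. $\square$

## 7 Necessity of the TAP condition

*Proof of Theorem 1.1(b).* By taking limits, (1) also holds for fields in the open $1/K$-ball about $h$ that have infinite entries. Write $\bar m(h')=\mathbb E_{\mu_{h'}}x$.

*Step 1: concentration.* Fix $h'$ in this ball and $|u|=1$. Let $\Lambda(t)$ be the centered log-Laplace transform of $u\cdot x$. The tilt by $e^{tu\cdot x}$ has $\mathcal A\le t^2/2$, so (1) gives

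$$(\Lambda(t)/t)'\le K/2+e^{-n/K}t^{-2}.$$

Hoeffding's lemma gives $\Lambda(t)\le t/2$ for $0<t\le1/n$. Integration yields $\Lambda(t)\le t+Kt^2/2$ for all $t>0$. Hence (14) holds throughout the ball, with constants depending only on $K$. In particular the covariance matrices are bounded.

*Step 2: approximate solutions are close to the mean.* Let $m$ be an $\varepsilon$-solution for $h'$, and put $\tilde m=\tanh(h'+Jm-\beta^2b(m)m)$. Then $\|h(\tilde m)-h'\|\le C\varepsilon$ on the unpinned sites. The trial measure of Lemma 4.1 at $\tilde m$ therefore has $\mathcal A_{h'}\le C\varepsilon n$. By (1) and (14),

$$\|m-\bar m(h')\|\le C\sqrt\varepsilon. \tag{33}$$

This holds w.o.p. for each fixed $\varepsilon$, with $C=C(K)$.

*Step 3: bounded error.* Choose $\gamma_1=\gamma_1(K)$ so that every $\gamma_1$-solution $m$ for $h$ has ${\rm dist}(h(m),h)\le1/(4K)$. Fix $\eta>0$. Call a $\gamma_1$-solution *admissible* if each entry is $\pm1$ or has modulus at most $1-\eta$. We claim that admissible vectors satisfy

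$$|\bar m(h(m))-m|\le C(K,\eta). \tag{34}$$

Let $T$ be the set of sites with $|m_i|<1$. Take $\Pi$ from Lemma 2.3 and put $J'=J-\Pi$. Then $m$ is stable on $T$ for $J'$, with a constant depending only on $\beta$ and $\eta$. To see this for a vector $m'$ with $\|m'-m\|\le\rho$, apply the lemma with $S=\{i:|m_i'-m_i|>\sqrt\rho\}$.

The measure

$$\mu'(x)\propto\mu_{h(m)}(x)\exp\{-\tfrac12(x-m)^\top\Pi(x-m)\}$$

has interaction $J'$ and field $h(m)+\Pi m$, and $m$ solves its TAP equations. By (33), Step 1 and Jensen's inequality, the normalizing constant is at least $e^{-C\varepsilon n}$, with $\varepsilon$ as small as we wish. So $\|\Pi(x-m)\|$ is below any prescribed constant with exponentially high $\mu'$-probability.

By Lemma 3.3 the same is true of $\|\Pi(x-m^l)\|$, for the recursion associated with $J'$. The late iterates are therefore approximate solutions for the original matrix and the field $h(m)$. By (33) they are close to $m$. Proposition 3.4 applies and gives

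$$|\mathbb E_{\mu'}x-m|\le C,\qquad{\rm Cov}(\mu')\preceq C .$$

Since $\Pi$ has bounded rank and norm,

$$\mathcal A_{h(m)}(\mu')\le C+\mathbb E_{\mu'}|\Pi(x-m)|^2\le C.$$

Now (1) and (14) prove (34).

Let $m,m'$ be admissible, with the same entries equal to $\pm1$. The covariance bound along the segment from $h(m)$ to $h(m')$ gives $|\Delta\bar m|^2\le C(K)\,\Delta h\cdot\Delta\bar m$. Also $|\Delta h|\le C(\eta)|m'-m|$. By (34), there is $\gamma_2=\gamma_2(K)>0$ such that, on the unpinned sites,

$$(h(m')-h(m))\cdot(m'-m)\ge4\gamma_2|m'-m|^2-C(K,\eta). \tag{35}$$

*Step 4: the Hessian.* The Jacobian of $m\mapsto h(m)$ is $\Gamma(m)$. Choose $\eta$ small in terms of $K$, then $\tau$ small, then $N$ large, and finally $\gamma$ small.

Suppose $h$ is not $\gamma$-regular. We can successively choose $\gamma$-solutions $m_1,\dots,m_N$ and Euclidean unit vectors $u_1,\dots,u_N$ with $u_a^\top\Gamma(m_a)u_a<\gamma$, where $u_a$ vanishes wherever an earlier vector exceeds $1/N$ in modulus. At most $N^3\le1/\gamma$ sites are excluded in this process.

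At each site take the entry of smallest modulus among the $m_a$. By (33), the resulting vector is within $C\sqrt{N\gamma}$ of each $m_a$. Round its entries of modulus above $1-2\eta$ to $\pm1$, and call the result $m$.

We have $\sum_iu_{a,i}^2/(1-m_{a,i}^2)\le6$, so $u_a$ has squared mass at most $24\eta$ on the rounded sites. Delete that mass. Then $m$ is an admissible $\gamma_1/2$-solution, $|u_a|^2\ge0.9$, and

$$u_a^\top\Gamma(m)u_a\le C(\sqrt\eta+\sqrt{N\gamma})\le2\gamma_2 .$$

Let $u=\sum_a\pm u_a$, with independent random signs. By construction $|u|_\infty\le2$. For small $\tau$, the vector $m+\tau u$ is admissible, and $\Gamma$ changes by at most $\gamma_2$ along the segment. Equation (35) gives

$$u^\top\Gamma(m)u\ge3\gamma_2|u|^2-C/\tau^2 .$$

Averaging over signs yields $2\gamma_2N\ge2.7\gamma_2N-C/\tau^2$, which is false for large $N$. $\square$

## 8 Fields with little information about the disorder

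*Proof of Theorem 1.2.* Suppose the first assertion fails. Then there are deterministic fields $h_n$, and events of probability $e^{-o(n)}$, on which an $o(1)$-solution $m$ and a vector with $\|u\|=1$ satisfy $\langle u,\Gamma(m)u\rangle\le o(1)$. Condition on these events, restricted so that $\beta^2\|m\|^2\to s$.

If $s=0$, then $\|J\|\le2\beta+o(1)$ gives $\Gamma(m)\succeq(1-\beta)^2-o(1)$, a contradiction.

If $s>0$, apply Lemma 4.2 with $G=J$, $a=h_n$ and $q=0$. Put $c_1=\beta^2\langle m,u\rangle$, $\alpha=c_1/s$ and $\eta=\alpha g+2c_1m$. Gaussian integration by parts at each site gives

$$\langle d\eta^2\rangle=\alpha^2sb+2c_1^2\langle d^2\rangle+o(1).$$

Inequality (17), with $w=u$, $p=0$ and $f=1-m^2$, yields

$$\langle u,\Gamma(m)u\rangle\ge2(\beta^{-2}-1)c_1^2-o(1).$$

Thus $c_1\to0$, and the argument for (24) gives a contradiction.

By Theorem 1.1(a), slow mixing has probability at most $e^{-cn}$ under the product of the laws of $h$ and $W$. The second assertion follows from (3). $\square$

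## 9 Interpretation for disorder-adaptive fields

The linear order in Theorem 1.2 is sharp at $\beta=19/20$. The field in [1, Section 8] equals $\pm n^2$ on a set of sites, and has Euclidean norm $O(\sqrt n)$ on the rest. Round the latter part to a small fixed mesh $\kappa$. Stationary masses and flows change by factors $e^{O(\kappa n)}$, so the exponential bottleneck survives. The rounded field takes $e^{O(n)}$ values. Thus $O(n)$ bits about the disorder suffice for exponential slowness, while $o(n)$ bits leave the mixing time $O(n\log n)$.

Regularity persists in a neighborhood, so Theorem 1.2 also gives simultaneous statements. For every $\beta<1$, a finite net shows that w.o.p. all homogeneous fields mix in $O(n\log n)$ steps. This remains true after a sufficiently small fixed fraction of their coordinates is changed arbitrarily, with full knowledge of $W$.

Theorem 1.1 places every obstruction to the robust entropy inequality in the TAP landscape. Its converse concerns that inequality, and does not assert that every non-regular field has a large mixing time. Theorem 1.1(a) does show that any field with a mixing time of larger order than $n\log n$ must violate the Hessian condition.
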